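\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Deterministic Proof of the\\ Universal Near Optimality of Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online linear optimization with full feedback over a set $\cX\subseteq\{0,1\}^d$, where the loss of every action lies in $[-1,1]$. Fan, Maiti, Jamieson, Ratliff and Farina showed that no algorithm improves on the $\mathcal{O}(\sqrt{T\log|\cX|})$ regret of \textsc{Hedge} by more than a factor of order $\sqrt{\log d}$. Their proof relies on the Sauer--Shelah lemma, Khintchine's inequality and Yao's lemma. We give a proof that needs none of these. The adversary is deterministic, and the analysis consists of one pigeonhole count and one telescoping sum. For every horizon $T\ge1$ and every $\cX$ with at least two elements, it gives the lower bound $\frac18\min\{T,\sqrt{Tk}\}$, where $k=\lceil\log|\cX|/\log(d+1)\rceil$. The same adversary shows that \textsc{Hedge} is optimal for online multitask learning.
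\end{abstract}

\section{Introduction}

A learner who chooses among $K$ experts for $T$ rounds can keep its regret at $\mathcal{O}(\sqrt{T\log K})$ by running \textsc{Hedge} \cite{FS97}. Many decision problems, such as choosing a path, a matching or a strategy in an extensive-form game, have actions that form a set $\cX\subseteq\{0,1\}^d$ and losses that are linear in the action. With one expert per action, \textsc{Hedge} has regret $\mathcal{O}(\sqrt{T\log|\cX|})$ on all of them.

Fan et al.\ \cite{Fan25} proved that the structure of $\cX$ can never be exploited to do much better. Their main theorem says that, on every $\cX$, every algorithm can be made to suffer expected regret $\Omega(B)$, where
\begin{equation}\label{eq:B}
B:=\max\bigg\{\sqrt{T\,\frac{\log|\cX|}{\log d}},\ \sqrt T\bigg\}.
\end{equation}
They find a shattered set of coordinates using the Sauer--Shelah lemma and an estimate of binomial sums. They then put random signs on these coordinates, bound the best action's loss by Khintchine's inequality, and extract a fixed loss sequence by Yao's lemma. This leads us to ask:
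\begin{center}
\itshape Can the lower bound be proved directly, without shattered sets or random losses?
\end{center}

\subsection{Our Contributions}

We show that it can.
\begin{itemize}
\item \textbf{An Elementary Proof:} Theorem~\ref{thm:main} gives the lower bound of \cite{Fan25}. Its proof, in Appendix~\ref{app:main}, invokes no outside result. In place of a shattered set we need just one reasonably balanced coordinate at a time. In place of the probabilistic argument we expand a square.
\item \textbf{All Horizons:} The proof makes no divisibility assumption on $T$. It also covers short horizons, where \eqref{eq:B} must be truncated at $T$.
\item \textbf{Multitask Learning:} Theorem~\ref{thm:multi} obtains the multitask lower bound of \cite{Fan25} from the same adversary, without any estimate for maxima of random walks.
\end{itemize}

\subsection{Related Works}

\textbf{Lower Bounds from Mistake Trees.}
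Apart from \cite{Fan25}, the closest work is that of Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}. They prove a regret lower bound of order $\sqrt{TL}$ for classes of Littlestone dimension $L$ \cite{Lit88} by descending a mistake tree, one level per phase. We borrow this use of phases. Their phases have a fixed length and are analyzed with random labels and Khintchine's inequality. Ours are deterministic and end by a stopping rule.

\smallskip\noindent\textbf{Balanced Coordinates.}
Lemma~\ref{lem:split} and its majority argument are known in query learning; see At\i c\i\ and Servedio \cite[Lemma III.8]{AS05}. We include the short proof. Combining this lemma with \cite{BPS09} would already avoid the Sauer--Shelah lemma, but would keep the probabilistic part of the argument.

\smallskip\noindent\textbf{Potentials and Deterministic Adversaries.}
The identity that we telescope is the one in Zinkevich's \emph{upper} bound for online gradient descent \cite{Zin03}. The principle that no learner can beat a reference prediction on both outcomes goes back at least to Cover's analysis of binary prediction \cite{Cov65}. Deterministic adversaries for Euclidean balls appear in \cite{ABRT08}, and walks stopped at a boundary are used for two experts in \cite{HLPR20}. Our contribution is to assemble these ideas into a direct proof for arbitrary $\cX$.

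\section{Preliminaries}

Fix a decision set $\cX\subseteq\{0,1\}^d$ and a horizon $T\ge1$. In round $t$, a possibly randomized algorithm picks $\bx_t\in\cX$, then sees $\by_t\in\cY$ and pays $\langle\bx_t,\by_t\rangle$. Its regret is
\[
\Regret(T):=\max_{\bx\in\cX}\sum_{t=1}^T\langle\bx_t-\bx,\by_t\rangle .
\]
We use the normalization of \cite{Fan25} throughout.

\begin{assumption}
The set $\cY$ consists of all $\by\in\mathbb{R}^d$ with $|\langle\bx,\by\rangle|\le1$ for every $\bx\in\cX$.
\end{assumption}

In particular, $\cY$ contains $\boldsymbol{0}$ and the signed unit vectors $\pm\be_i$, and the regret never exceeds $2T$.

\paragraph{Mean Actions}
Run the algorithm on a fixed loss sequence and let $\bp_t:=\E[\bx_t]$, where the expectation is over all of its randomness. Then
\begin{equation}\label{eq:mean}
\E[\Regret(T)]=\max_{\bx\in\cX}\sum_{t=1}^T\langle\bp_t-\bx,\by_t\rangle .
\end{equation}
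The vector $\bp_t$ is a deterministic function of $\by_1,\dots,\by_{t-1}$, so we may define $\by_t$ recursively in terms of $\bp_t$. The resulting sequence is fixed before play and does not depend on the algorithm's coin flips.

\paragraph{The Hedge Algorithm}
\textsc{Hedge} draws $\bx$ with probability proportional to $\exp(-\eta\sum_{\tau<t}\langle\bx,\by_\tau\rangle)$. For a suitable $\eta$, its expected regret is at most $\sqrt{2T\ln|\cX|}$ \cite[Theorem 2.2, rescaled to losses in $\lbrack-1,1\rbrack$]{CL06}. We use this only for comparison.

\paragraph{General Notation}
The $i$-th coordinate of $\bx$ is $\bx[i]$. Logarithms written $\log$ have base $2$.

\section{Universal Near Optimality of Hedge}\label{sec:main}

The only combinatorial fact we need is the following.

\begin{lemma}[\cite{AS05}]\label{lem:split}
If $\cZ\subseteq\{0,1\}^d$ and $|\cZ|\ge2$, then some coordinate takes each of the values $0$ and $1$ on at least $|\cZ|/(d+1)$ vectors of $\cZ$.
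\end{lemma}

The adversary picks such a coordinate and runs its own copy of gradient descent on it, starting at $1/2$ with step size $1/(2a)$. It chooses the sign of each loss so that the algorithm does no better than this copy. The regret of gradient descent can be computed exactly: it is $1/(4a)$ per round, plus $a/4$ for the trip from $1/2$ to an endpoint. When the copy reaches $0$ or $1$, the adversary keeps only the actions with that value in the coordinate, and starts again. By Lemma~\ref{lem:split}, it can do this at least $\log|\cX|/\log(d+1)$ times. So the algorithm pays either for all $T$ rounds or for that many trips, and balancing the two costs gives the theorem. The full proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\cX\subseteq\{0,1\}^d$ with $|\cX|\ge2$, and let $k:=\lceil\log|\cX|/\log(d+1)\rceil$. For every $T\ge1$ and every algorithm, there is a fixed sequence $\by_1,\dots,\by_T\in\cY$ on which
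\[
\E[\Regret(T)]\ \ge\ \tfrac18\min\big\{T,\sqrt{Tk}\big\}.
\]
\end{theorem}

\paragraph{Recovering the Bound of Fan et al.}
For $d\ge2$ we have $k\ge\max\{1,\log|\cX|/(2\log d)\}$, so $\sqrt{Tk}\ge B/\sqrt2$. Theorem~\ref{thm:main} therefore gives
\[
\E[\Regret(T)]\ \ge\ \tfrac1{12}\min\{T,B\},
\]
which equals $B/12$ as soon as $T\ge\log|\cX|/\log d$. The statement in \cite{Fan25} omits the truncation at $T$ and the condition $|\cX|\ge2$, but both are necessary. A single action gives zero regret. For $\cX=\{0,1\}^d$ and $T=1$, the regret is at most $2$, while $B=\sqrt{d/\log d}$. (Their proof gives each shattered coordinate an equal share of the rounds, so it too presupposes enough rounds.) Since the regret is always at most $2T$, we obtain $\Omega(B)$ in every regime in which that bound is true.

Finally, $\ln|\cX|\le k\log(d+1)$, so the expected regret of \textsc{Hedge} is at most $2\sqrt{\log(d+1)}\,\min\{T,\sqrt{Tk}\}$. Thus \textsc{Hedge} is within a factor $16\sqrt{\log(d+1)}$ of optimal for every decision set and every horizon.

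\section{The Optimality of Hedge for Online Multitask Learning}\label{sec:multi}

In multitask learning, the $d$ coordinates are partitioned into tasks, each with at least two experts, and $\cX$ consists of the vectors with exactly one $1$ in each task. Here the adversary can split the actions more evenly than a single coordinate allows, and the factor $\log(d+1)$ disappears.

\begin{theorem}\label{thm:multi}
For multitask learning, Theorem~\ref{thm:main} holds with $k:=\lceil\log_3|\cX|\rceil$.
\end{theorem}

For $T\ge\log|\cX|$, this is the bound $\Omega(\sqrt{T\log|\cX|})$, which \cite{Fan25} derive from the random walk estimate of Orabona and P\'al \cite{OP15}. The proof is in Appendix~\ref{app:multi}.

\section{Conclusion and Future Works}

The near optimality of \textsc{Hedge} follows from a majority count and the regret identity for gradient descent. The adversary can use any loss vector that takes the values $0$ and $1$ on the surviving actions. It would be interesting to know for which decision sets the best choice of such vectors determines the minimax regret up to a constant.

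\appendix

\section{Deferred Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Each coordinate splits $\cZ$ into two parts. Call the smaller part its \emph{minority}, breaking ties arbitrarily. Choose a coordinate whose minority has the largest size $\mu$. Since $|\cZ|\ge2$, we have $\mu\ge1$. A vector that lies in no minority has all its coordinates determined, so there is at most one such vector. Hence $|\cZ|\le d\mu+1\le(d+1)\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a:=\lceil\sqrt{T/k}\,\rceil$ and start with $\cZ:=\cX$. As long as $|\cZ|\ge2$ and rounds remain, run the following \emph{phase}.
\begin{enumerate}
\item Choose a coordinate $i$ by Lemma~\ref{lem:split}, and set $q:=1/2$.
\item While $0<q<1$ and rounds remain, let $t$ be the next round. Put $\sigma_t:=1$ if $\bp_t[i]\ge q$, and $\sigma_t:=-1$ otherwise. Set $\by_t:=\sigma_t\be_i$ and replace $q$ by $q':=q-\sigma_t/(2a)$.
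\item Let $b\in\{0,1\}$ be a bit nearest to $q$, and replace $\cZ$ by $\{\bx\in\cZ:\bx[i]=b\}$.
\end{enumerate}
Set $\by_t:=\boldsymbol{0}$ in any remaining rounds. Each phase keeps at least a $1/(d+1)$ fraction of $\cZ$, so the final set contains some vector $\bx_*$.

Consider one phase, with coordinate $i$, final bit $b$ and length $n$. We have $\bx_*[i]=b$. In each round of the phase, the choice of $\sigma_t$ gives
\[
\langle\bp_t-\bx_*,\by_t\rangle=\sigma_t(\bp_t[i]-b)\ \ge\ \sigma_t(q-b)=\frac1{4a}+a(q-b)^2-a(q'-b)^2,
\]
where the last equality comes from expanding $(q'-b)^2$. Summing over the phase,
\begin{equation}\label{eq:phase}
\sum_{t\text{ in the phase}}\langle\bp_t-\bx_*,\by_t\rangle\ \ge\ \frac{n}{4a}+a\Big(\frac14-(q_{\mathrm{end}}-b)^2\Big).
\end{equation}
Since $q$ is always a multiple of $1/(2a)$, it cannot jump over $0$ or $1$. Hence $|q_{\mathrm{end}}-b|\le1/2$, and $q_{\mathrm{end}}=b$ unless the rounds have run out.

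If the phases use all $T$ rounds, then each contributes at least $n/(4a)$ in \eqref{eq:phase}, for a total of at least $T/(4a)$. Otherwise, each contributes at least $a/4$, and the process stopped because $|\cZ|=1$. Shrinking $\cX$ to one vector takes at least $k$ phases, so the total is at least $ka/4$. By \eqref{eq:mean},
\[
\E[\Regret(T)]\ \ge\ \frac14\min\Big\{\frac Ta,\ ka\Big\}\ \ge\ \frac18\min\big\{T,\sqrt{Tk}\big\},
\]
where the last step uses $\sqrt{T/k}\le a\le2\max\{1,\sqrt{T/k}\}$.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:multi}}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We keep $\cZ$ a product of nonempty sets of experts, one set per task. If $|\cZ|\ge2$, some task has $r\ge2$ surviving experts. Let $\bv$ be the indicator vector of $\lfloor r/2\rfloor$ of them. Then $\langle\bx,\bv\rangle\in\{0,1\}$ for all $\bx\in\cX$, so $\pm\bv\in\cY$. Each of the two values cuts out a product subset of $\cZ$ of size at least $|\cZ|/3$. Run the proof of Theorem~\ref{thm:main} with $\bv$, $\langle\bp_t,\bv\rangle$ and $\langle\bx,\bv\rangle$ in place of $\be_i$, $\bp_t[i]$ and $\bx[i]$. Inequality \eqref{eq:phase} is unchanged, and shrinking $\cX$ to one vector now takes at least $\lceil\log_3|\cX|\rceil$ phases.
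\end{proof}

\end{document}
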